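# One extra sample: a short proof of the risk bound for absolute discounting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Absolute discounting estimates a categorical distribution by lowering every nonzero count by a constant and giving the freed mass to the unseen categories. Falahatgar, Ohannessian, Orlitsky and Pichapati bounded its KL-risk in terms of the expected number of distinct categories in the sample. We give a short proof of their theorem from two facts: $\log x\le x-1$, and the exchangeability of the sample with one extra draw. The proof (1) works directly at a fixed sample size, (2) keeps the leading constant, makes the other constant explicit, and merges the two cases of the original bound, and (3) extends to the data-driven discount used in the original experiments.

## 1 Introduction

A sample from a large alphabet usually misses most of it, so an estimator must decide how much probability to hold back for what it has not seen. Absolute discounting [NEK94] holds back a fixed amount for each category that it has seen. The rule underlies Kneser–Ney smoothing [KN95] and has a long record in language modeling [CG96].

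Why does it work? The main upper bound of Falahatgar et al. [FOOP17, Theorem 1] gives an answer. If $n$ samples from $k$ categories contain $d$ distinct ones on average, then the risk is at most about $\frac dn\log\frac kd$, plus a term of order $\frac dn$. Their minimax and adaptivity results rest on this bound. Its proof takes several pages of estimates on the Poisson distribution.

Are these estimates needed? We show that they are not. We bound the loss on a fresh draw by an expression that has the count of the drawn category in its denominator. By symmetry, the chance of drawing a category is proportional to that same count, and the two cancel.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 lists our contributions, and Sections 5 and 6 state the results. The whole proof of the main theorem is in Appendix A.

## 2 Distribution learning under KL-risk

We follow the notation of [FOOP17]. Logarithms are natural.

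**Problem setting** We observe $n\ge1$ independent draws $X^n=X_1,\dots,X_n$ from an unknown distribution $p$ on $\{1,\dots,k\}$. An estimator $q$ uses them to assign a probability $q_j$ to each category $j$.

**General notation** Category $j$ occurs $\mu_j$ times in $X^n$. The number of distinct categories, the number of categories seen once, and the missing mass are

$$D=\sum_j \mathbb 1\{\mu_j>0\},\qquad \Phi_1=\sum_j \mathbb 1\{\mu_j=1\},\qquad S_0=\sum_j p_j\mathbb 1\{\mu_j=0\}.$$

For $1\le d\le k$, the class $\mathcal P_d$ consists of all $p$ with $\mathbb E[D]\le d$.

**KL-risk** The risk at $p$ and the worst-case risk over a class $\mathcal P$ are

$$r_n(p,q)=\mathbb E\Big[\sum_j p_j\log\frac{p_j}{q_j}\Big],\qquad r_n(\mathcal P,q)=\sup_{p\in\mathcal P}r_n(p,q).$$

**Minimax** Over the full simplex $\Delta_k$, the best possible worst-case risk is asymptotic to $\frac{k-1}{2n}$ when $k$ is fixed and $n\to\infty$ [BS04], and to $\log\frac kn$ when $k/n\to\infty$ [Pan04]. We use these rates only for comparison.

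## 3 Absolute discounting and earlier analyses

With a discount $0<\delta<1$, the estimator is

$$q_j^{-\delta}=\begin{cases}\dfrac{\mu_j-\delta}{n}&\text{if }\mu_j>0,\\[2mm] \dfrac{D\delta}{n(k-D)}&\text{if }\mu_j=0.\end{cases}\tag{1}$$

When $D=k$ these values sum to less than one. We analyze (1) as written, since handing out the leftover mass can only lower the loss.

Theorem 1 of [FOOP17] states that for $d=\mathbb E[D]$ and some $c$ depending only on $\delta$,

$$r_n(p,q^{-\delta})\le\begin{cases}\dfrac dn\log\dfrac{k-d/2}{d/2}+c\,\dfrac dn&\text{if }d\ge10\log\log k,\\[2mm] \dfrac dn\log k+c\,\dfrac dn&\text{if }d<10\log\log k,\end{cases}\tag{2}$$

and that $r_n(\mathcal P_d,q^{-\delta})$ obeys this bound too. The proof there uses a Poisson number of samples and omits the return to fixed $n$. Unseen categories are handled by a concentration inequality for $D$, which causes the threshold in (2). Seen categories are handled by estimating a logarithmic Poisson moment, using Chernoff bounds, Stirling's formula, a sum split into three ranges, and a plot for means below 100. We know of no other proof of (2).

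The closest later work is that of Mourtada [Mou26, Proposition 2]. It bounds the risk of a different estimator, $(\mu_j+D/k)/(n+D)$, and matches or improves the order of (2). In that bound the logarithm has coefficient

$$\frac{2}{n+1}\sum_j\min\{np_j/2,\ e^{1-np_j/2}\}.$$

This can be much smaller than $d/n$, but it exceeds $2d/(n+1)$ when $p$ is uniform on $n/2\ge2$ categories, so it does not give the leading constant of (2). Mourtada's proof is elementary. As we recall it, it is a leave-one-out argument and so is related to ours, though we have not compared the two line by line.

Adding a draw and using exchangeability is an established technique, and we claim no credit for it. Our Lemma 5 is a form of the identity behind the Good–Turing estimator [Goo53]. It contains the formula for $\mathbb E[1/(\mu_j+1)]$ that is commonly used to analyze the add-one estimator, as in [KOPS15]. Leaving one sample out was used in [NEK94] to choose the discount, and Mourtada and Gaïffas [MG22, Theorem 1] derive general risk bounds from one added sample. What we supply is a pointwise inequality, Lemma 4, that reduces all of (2) to a single use of this identity.

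## 4 Contributions

- We prove (2) for every fixed $n$, in a slightly stronger form with one case and an explicit constant. The proof is self-contained and uses no Poisson sampling, tail bound, Stirling estimate, or numerical check. [Section 5, Theorem 1]
- We obtain the same bound, for every distribution, with the data-driven discount that [FOOP17] analyzes for power laws. [Section 6, Proposition 2]
- We show that the argument also covers the Poisson model of the original proof. [Section 6, Proposition 3]

The lower bounds and the competitive bound of [FOOP17] are separate results, which we do not revisit.

## 5 Upper bound and minimax rates

**Theorem 1** (Upper bound)**.** *Let $n\ge1$, $1\le d\le k$ and $0<\delta<1$, and set*

$$c=1+\log\frac1\delta+\frac4{1-\delta}.$$

*Then every $p\in\mathcal P_d$ satisfies*

$$r_n(p,q^{-\delta})\ \le\ \mathbb E[S_0]\log\frac kd+c\,\frac dn\ \le\ \frac dn\log\frac kd+c\,\frac dn.\tag{3}$$

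The proof is in Appendix A. To see that it gives (2) in full, note that $1\le\mathbb E[D]\le k$ always holds, and that for $1\le d\le k$,

$$\frac kd\le\frac{2k-d}{d}=\frac{k-d/2}{d/2}\qquad\text{and}\qquad\frac kd\le k.$$

Thus both lines of (2) hold, however $d$ compares with $\log\log k$. The last expression in (3) does not depend on $p$, so it also bounds $r_n(\mathcal P_d,q^{-\delta})$.

The classical rates follow by taking $d=\min\{n,k\}$, for which $\mathcal P_d=\Delta_k$. For $k\le n$ the risk is at most $ck/n$. For $k\ge n$ it is at most $\log\frac kn+c$. By the rate of [Pan04], the leading constant in (3) therefore cannot be lowered.

## 6 Data-driven discounts and Poisson sampling

In practice the discount is chosen from the data. The experiments of [FOOP17] use the following rule with cap $\delta=0.9$, and (2) does not apply to it.

**Proposition 2.** *Theorem 1 remains true, with the same $c$, when the discount in (1) is replaced by*

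$$\hat\delta=\min\Big\{\frac{\max\{\Phi_1,1\}}{D},\ \delta\Big\}.$$

In the Poisson model, the counts $\mu_j$ are independent Poisson variables with means $np_j$, and (1) keeps the denominator $n$. The sample may now be empty, in which case (1) vanishes identically. On that event we take $q$ to be uniform.

**Proposition 3.** *In the Poisson model with $n\ge1$, the bound (3) holds whenever $\mathbb E[D]\le d\le k$. Moreover, (2) holds with the constant $c+1$.*

Both propositions are proved in Appendix B.

## 7 Conclusion

The risk bound for absolute discounting follows from one pointwise inequality and one symmetry. The proof asks little of the estimator. A seen category must keep all but a fixed fraction of one count, and an unseen category must get probability at least of order $D/(nk)$. It would be interesting to know whether the argument extends to back-off models, where the freed mass is spread according to a second estimated distribution.

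## A Proof of Theorem 1

Let $q=q^{-\delta}$ be computed from $X^n$. Draw $Y\sim p$ independently of $X^n$, so that $r_n(p,q)=\mathbb E[\log(p_Y/q_Y)]$. Let $m_j=\mu_j+\mathbb 1\{Y=j\}$ be the counts of all $n+1$ draws, and let $A=\{j:m_j>0\}$. We use two lemmas, proved below.

**Lemma 4.** *With $W_j=np_j+(c-1)+d/|A|$,*

$$\log\frac{p_Y}{q_Y}\le\mathbb 1\{\mu_Y=0\}\log\frac kd+\frac{W_Y}{m_Y}-1.$$

**Lemma 5.** *If $W_1,\dots,W_k$ are any functions of $m=(m_1,\dots,m_k)$, then*

$$\mathbb E\Big[\frac{W_Y}{m_Y}\Big]=\frac1{n+1}\,\mathbb E\Big[\sum_{j\in A}W_j\Big].$$

*Proof of Theorem 1.* The extra draw is a new category with probability

$$\Pr(\mu_Y=0)=\mathbb E[S_0]=\sum_jp_j(1-p_j)^n\le\sum_jp_j(1-p_j)^{n-1}=\frac{\mathbb E[\Phi_1]}n\le\frac dn.$$

This gives the second inequality of (3). It also gives $\mathbb E|A|=\mathbb E[D]+\mathbb E[S_0]\le(n+1)d/n$. The weights of Lemma 4 satisfy

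$$\sum_{j\in A}W_j\le n+(c-1)|A|+d.\tag{4}$$

Taking expectations in Lemma 4 and applying Lemma 5,

$$r_n(p,q)-\mathbb E[S_0]\log\frac kd\ \le\ \frac{n+d}{n+1}+(c-1)\frac dn-1\ \le\ c\,\frac dn.\qquad\square$$

### A.1 Proof of Lemma 4

Write $M=m_Y=\mu_Y+1$. Applying $\log x\le x-1$ to $x=np_Y/M$ gives

$$\log\frac{p_Y}{q_Y}\le\frac{np_Y}M-1+\log\frac M{nq_Y}.$$

It remains to bound the last term in each of the two cases of (1).

If $\mu_Y>0$, then $M\ge2$ and $nq_Y=M-1-\delta\ge(1-\delta)M/2$. Hence

$$\log\frac M{nq_Y}\le\frac{1+\delta}{M-1-\delta}\le\frac4{(1-\delta)M}\le\frac{c-1}M.$$

If $\mu_Y=0$, then $M=1$ and $|A|=D+1\le2D$, so $nq_Y\ge\delta|A|/(2k)$. Hence

$$\log\frac M{nq_Y}\le\log\frac kd+\log\frac2\delta+\log\frac d{|A|}\le\log\frac kd+(c-1)+\frac d{|A|}.\qquad\square$$

### A.2 Proof of Lemma 5

Given $m$, all orderings of the $n+1$ draws are equally likely, so $\Pr(Y=j\mid m)=m_j/(n+1)$. Therefore

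$$\mathbb E\Big[\frac{W_Y}{m_Y}\,\Big|\,m\Big]=\sum_{j\in A}\frac{m_j}{n+1}\cdot\frac{W_j}{m_j}=\frac1{n+1}\sum_{j\in A}W_j.\qquad\square$$

## B Proofs of the extensions

### B.1 Proof of Proposition 2

Let $B=\{j:m_j=1\}$. In the definition of $W_j$, replace the term $d/|A|$ by $d/|B|$ for $j\in B$ and by $0$ for $j\notin B$. The new weights are functions of $m$ and satisfy (4), so only Lemma 4 needs checking.

If $\mu_Y>0$, then $\hat\delta\le\delta$ gives $nq_Y\ge M-1-\delta$, and the first case of Section A.1 applies.

If $\mu_Y=0$, then $Y\in B$ and $|B|=\Phi_1+1$. Since $D\ge\max\{\Phi_1,1\}$ and $\delta<1$,

$$\hat\delta D=\min\big\{\max\{\Phi_1,1\},\ \delta D\big\}\ge\delta\max\{\Phi_1,1\}\ge\delta|B|/2.$$

Thus $nq_Y\ge\delta|B|/(2k)$, and the second case applies with $B$ in place of $A$. $\square$

### B.2 Proof of Proposition 3

Define $Y$, $m$, $A$ and $W_j=W_j(m)$ as in Lemma 4. The proof of that lemma is valid for any $d>0$ and any nonempty sample. For the empty sample we have $|A|=1$ and $nq_Y=n/k\ge\delta|A|/(2k)$, so the lemma holds there too.

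We replace Lemma 5 as follows. Let $e_j$ be the $j$th unit vector. For a count vector $v$ with $v_j\ge1$, the Poisson formula gives

$$\Pr(m=v,\ Y=j)=p_j\Pr(\mu=v-e_j)=\frac{v_j}n\Pr(\mu=v).$$

Together with (4), this yields

$$\mathbb E\Big[\frac{W_Y}{m_Y}\Big]=\frac1n\sum_v\Pr(\mu=v)\sum_{j:\,v_j>0}W_j(v)\le\frac{n+(c-1)\mathbb E[D]+d}n\le1+c\,\frac dn.$$

Also $\mathbb E[S_0]=\sum_jp_je^{-np_j}=\mathbb E[\Phi_1]/n\le d/n$. Taking expectations in Lemma 4 proves (3).

The first line of (2) follows as in Section 5. For the second, $d\ge\Pr(D\ge1)=1-e^{-n}>1/e$, so $\log(k/d)\le\log k+1$. $\square$
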